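\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Del}[1]{{#1}\textrm{-}\mathsf{Del}}
\newcommand{\Ins}[1]{{#1}\textrm{-}\mathsf{Ins}}
\newcommand{\Hin}{\mathsf{H}^{\mathsf{In}}}
\newcommand{\Hout}{\mathsf{H}^{\mathsf{Out}}}

\begin{document}

\title{\textbf{The Input Entropy of the $k$-Deletion Channel as a Function of $k$: Concavity and Hypercontractivity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The input entropy of a word received from the $k$-deletion channel is the uncertainty that remains about the transmitted word. Earlier work fixes $k$ and compares different words. We fix the word and ask how its entropy changes with $k$. For every alphabet and every i.i.d.\ source of full support, we prove that the input entropy of every nonempty word is strictly concave in $k$. For uniform binary transmission, we prove that the information leaked by the word, multiplied by the transmitted length, never increases with $k$. This follows from a sharp hypercontractive inequality: a uniform binary word of length $n$ and its random subsequence of length $m$ have exactly the hypercontractive exponents of a Gaussian pair with correlation $\sqrt{m/n}$. For independent deletions and any i.i.d.\ source we give a single-letter description of the exponents. We also prove that the information rate of the deletion channel with i.i.d.\ input is convex in the deletion probability, as is the best rate of symmetric binary Markov inputs with flip probability at most $1/2$. For the output entropy of the $k$-deletion channel our answer is partial: we prove concavity up to an explicit error, and exact concavity on an initial range of $k$, which is linear in the length for words with bounded runs.
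\end{abstract}

\section{Introduction}

Deletions and insertions occur in DNA storage and in file synchronization. They also describe what an adversary learns from a few symbols of a secret key when their positions are hidden~\cite{ARR15}. On such channels some received words are much more informative than others. Atashpendar et al.~\cite{ARR15,ABC18} measured this by the entropy of the transmitted word given the received one. Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{SSBY22,SSBY25} named this quantity the \emph{input entropy}. They paired it with the \emph{output entropy} of a transmitted word, for the channels that delete or insert exactly $k$ symbols.

These entropies are understood at the two ends of the range of $k$. For $k=1$ they are explicit functions of the run lengths~\cite{SSBY22}. For $k=2$ there are binary formulas, and the extremal words are known~\cite{ABC18,SSBY25,MZ26}. Ma and Zhang~\cite{MZ26} also evaluate alternating words for some larger $k$. For a fixed received word and $k\to\infty$, the input entropy is governed by an autocorrelation coefficient~\cite{AMRR18}. To our knowledge, nobody has asked how the entropies of one word at different values of $k$ are related.

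This work answers that question for the input entropy of the $k$-deletion channel with two laws that hold for every word and every $k$. First, under i.i.d.\ transmission the input entropy is strictly concave in $k$ (Theorem~\ref{th:concave}). Second, under uniform binary transmission of length $n$, the product $n\,(n-\Hin_{\Del{k}}(\bfy))$ is nonincreasing in $k$ (Corollary~\ref{cor:word}). Thus the two ends of the range give explicit bounds on everything between them. The second law fails over every larger alphabet.

The second law is a limiting case of a stronger statement. Let $X$ be uniform on $\{0,1\}^n$ and let $Y$ be a random subsequence of $X$ of length $m$. Theorem~\ref{th:hyper} shows that, for $\alpha,\beta>1$,
\[
\E[f(X)g(Y)]\le\|f\|_\alpha\|g\|_\beta\ \text{ for all } f,g
\quad\Longleftrightarrow\quad(\alpha-1)(\beta-1)\ge\frac mn .
\]
This is the counterpart for deletions of Bonami's inequality for independent bit flips~\cite{B70}. The closest results we know concern errors that keep symbols in place. Nair and Wang~\cite{NW16} treat independent erasures, and Polyanskiy~\cite{P19} treats an exact number of bit flips, up to a constant factor. Our inequality has constant one, and it can fail if the surviving positions are revealed (Example~\ref{ex:limits}). For other i.i.d.\ sources, Theorem~\ref{th:letter} characterizes the exponents of the channel with independent deletions by an inequality on a single symbol.

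Both laws have consequences for information rates. The rate of the binary deletion channel with uniform input is positive for every deletion probability $d<1$~\cite{JP26}, and has order $(1-d)^3$ as $d\to1$~\cite{Cubic26}, but no formula for it is known. Theorem~\ref{th:rate} shows that it is convex in $d$ and that its ratio to $(1-d)^2$ is nonincreasing. Convexity also holds for every i.i.d.\ input, and for the best rate of the symmetric Markov inputs of~\cite{DG01} with flip probability at most $1/2$. Convexity of the capacity itself is a conjecture of Dalai~\cite{D11}. A proof was announced in~\cite{Sync11}, but later work treats it as open~\cite{C19}, and Rahmati and Duman~\cite{RD12} prove it up to an additive entropy term. We do not settle that conjecture.

Section~\ref{sec:pre} fixes notation and states the problem. Section~\ref{sec:concave} proves concavity, and Section~\ref{sec:decay} proves the hypercontractive inequalities and the second law. Section~\ref{sec:out} gives a partial answer for the output entropy of the $k$-deletion channel. Section~\ref{sec:avg} passes to averages and information rates. Two elementary inequalities are proved in the Appendix.

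\section{Preliminaries and Problem Statement}\label{sec:pre}

Let $\Sigma_q=\{0,\ldots,q-1\}$ with $q\ge2$, and let $[n]=\{1,\ldots,n\}$. Logarithms are in base $2$, and $\phi(t)\triangleq t\log t$ with $\phi(0)=0$. We write $\bfz_{-i}$ and $\bfz_{-ij}$ for the word $\bfz$ with position $i$, or positions $i$ and $j$, removed. The \emph{embedding number} $\omega_\bfy(\bfx)$ counts the sets of positions of $\bfx$ that spell $\bfy$.

The channel $\Del{k}$ removes a uniformly random set of $k$ positions. With $n=m+k$, it maps $\bfx\in\Sigma_q^n$ to $\bfy\in\Sigma_q^m$ with probability
\[
\sP(\bfy|\bfx)\triangleq\omega_\bfy(\bfx)\Big/\binom nm .
\]
The channel $\Ins{k}$ inserts $k$ uniform symbols at a uniformly random set of positions, so it maps $\bfy$ to $\bfx$ with probability $q^{-k}\sP(\bfy|\bfx)$. Each channel is the $k$-fold composition of its single-error version. For a random word $X$ we delete one uniformly random symbol at a time, and write $X_{(j)}$ for the word obtained when $j$ symbols remain.

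Following~\cite{SSBY22}, $\Hout_{\mathcal S}(\bfx)$ is the entropy of the output of a channel $\mathcal S$ given the input $\bfx$, and $\Hin_{\mathcal S}(\bfy)$ is the entropy of the input given the output $\bfy$. The latter depends on the source. We take the transmitted symbols to be i.i.d.\ with a law $\pi$ of full support, and write $\pi(\bfx)=\prod_i\pi(x_i)$. \emph{Uniform transmission} means that $\pi$ is uniform. The \emph{leakage} $\sL_k(\bfy)$ is the relative entropy of the posterior of the input of $\Del{k}$, given $\bfy$, with respect to the prior. Norms of functions on words are taken with respect to the source: $\|f\|_r=(\E|f|^r)^{1/r}$.

\begin{problem}\label{prob}
Fix a received word $\bfy\in\Sigma_q^m$, and let $k$, and with it $n=m+k$, vary.
\begin{enumerate}
\item Is $\Hin_{\Del{k}}(\bfy)$ concave in $k$?
\item By what factor must one more deletion reduce the leakage?
\end{enumerate}
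\end{problem}

We use the following results of Singhvi et al.~\cite[Lemma~1, Corollary~1, Lemma~3]{SSBY22}. Under uniform transmission, $\Hin_{\Del{k}}=\Hout_{\Ins{k}}$ and $\Hin_{\Ins{k}}=\Hout_{\Del{k}}$. Hence our statements on the entropies of $\Del{k}$ are also statements on those of $\Ins{k}$. If $\bfy\in\Sigma_q^m$ has run lengths $r_1,\ldots,r_R$, then under uniform transmission
\begin{equation}\label{eq:one}
\Hin_{\Del{1}}(\bfy)=\log\big(q(m+1)\big)-\frac{\sum_i\phi(r_i+1)}{q(m+1)},
\qquad
\Hout_{\Del{1}}(\bfy)=\log m-\frac{\sum_i\phi(r_i)}{m}.
\end{equation}

We also use two classical inequalities. For $u:\{0,1\}^n\to\mathbb R$, with the uniform measure and Fourier--Walsh coefficients $\hat u(A)$, Bonami's inequality~\cite{B70} states that
\begin{equation}\label{eq:bonami}
\sum_{A\subseteq[n]}\delta^{|A|}\,\hat u(A)^2\le\|u\|_{1+\delta}^2\qquad(0\le\delta\le1).
\end{equation}
Let $\E_i$ average over coordinate $i$, and $\E_S$ over the coordinates in $S$. For a nonnegative function $h$ of finitely many independent variables, Lata{\l}a and Oleszkiewicz~\cite{LO00} proved that
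\begin{equation}\label{eq:LO}
\E h^r-(\E h)^r\le\sum_i\E\big[h^r-(\E_ih)^r\big]\qquad(1<r\le2).
\end{equation}

The next lemma links the two parts of Problem~\ref{prob}.

\begin{lemma}\label{lm:leak}
Let $\bfy\in\Sigma_q^m$ and let $X$ consist of $n=m+k$ i.i.d.\ symbols of law $\pi$. Then
\[
\sL_k(\bfy)=\frac{\E\,\phi(\sP(\bfy|X))}{\pi(\bfy)}-\log\pi(\bfy),
\qquad
\Hin_{\Del{k}}(\bfy)=kH(\pi)-\log\pi(\bfy)-\sL_k(\bfy).
\]
Under uniform transmission, $\sL_k(\bfy)=n\log q-\Hin_{\Del{k}}(\bfy)$.
\end{lemma}

\begin{proof}
The output is i.i.d.\ with law $\pi$, so the posterior is $\pi(\bfx)\sP(\bfy|\bfx)/\pi(\bfy)$. This gives the first identity. The deleted symbols are i.i.d.\ and independent of the output. Hence the posterior mean of $-\log\pi(X)$ is $kH(\pi)-\log\pi(\bfy)$, which gives the second.
\end{proof}

\section{Concavity of the Input Entropy}\label{sec:concave}

Concavity comes from an inequality for a single pair of words. Averaged over the longer word it controls the input entropy. Summed over the shorter word it will control information rates in Section~\ref{sec:avg}. The proof uses the fact that two deletions commute, in the spirit of the discrete Bochner method of Caputo, Dai Pra and Posta~\cite{CDP09}.

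\begin{lemma}\label{lm:local}
Let $\bfy\in\Sigma_q^m$ and $\bfz\in\Sigma_q^N$ with $N\ge m+2$. Let $(I,J)$ be a uniform ordered pair of distinct elements of $[N]$. Then
\begin{equation}\label{eq:local}
\phi\big(\sP(\bfy|\bfz)\big)-2\,\E\,\phi\big(\sP(\bfy|\bfz_{-I})\big)+\E\,\phi\big(\sP(\bfy|\bfz_{-IJ})\big)\ge0 .
\end{equation}
The inequality is strict unless $\sP(\bfy|\bfz_{-i})=\sP(\bfy|\bfz)$ for all $i$.
\end{lemma}

\begin{proof}
Put $u=\sP(\bfy|\bfz)$, $v_i=\sP(\bfy|\bfz_{-i})$ and $w_{ij}=w_{ji}=\sP(\bfy|\bfz_{-ij})$. Deleting one symbol at a time gives $u=\frac1N\sum_iv_i$ and $v_i=\frac1{N-1}\sum_{j\ne i}w_{ij}$. If $u=0$, all these numbers vanish. Otherwise, the left side of~\eqref{eq:local} equals
\[
\E\Big[w_{IJ}\log\frac{w_{IJ}}{v_Iv_J/u}\Big],
\]
where terms with $w_{IJ}=0$ are zero. Since $w\ln(w/c)\ge w-c$, this is at least $\log e$ times
\[
\E\Big[w_{IJ}-\frac{v_Iv_J}{u}\Big]
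=u-\frac{N^2u^2-\sum_iv_i^2}{N(N-1)u}
=\frac{\sum_i(v_i-u)^2}{N(N-1)u}.\qedhere
\]
\end{proof}

\begin{theorem}\label{th:concave}
For every $q\ge2$, every i.i.d.\ source of full support, every nonempty word $\bfy$ and every $k\ge1$,
\[
\Hin_{\Del{(k-1)}}(\bfy)+\Hin_{\Del{(k+1)}}(\bfy)<2\,\Hin_{\Del{k}}(\bfy).
\]
Equivalently, $\sL_k(\bfy)$ is strictly convex in $k$.
\end{theorem}

\begin{proof}
Let $m$ be the length of $\bfy$. Average~\eqref{eq:local} over an i.i.d.\ word $Z$ of length $m+k+1$. The words $Z_{-I}$ and $Z_{-IJ}$ are i.i.d.\ as well, so by Lemma~\ref{lm:leak} the average is
\[
\pi(\bfy)\big(\sL_{k+1}(\bfy)-2\sL_k(\bfy)+\sL_{k-1}(\bfy)\big).
\]
For strictness, let $\bfz$ be $\bfy$ followed by $k+1$ copies of a symbol other than $y_m$. Then $\sP(\bfy|\bfz)>0$. The word $\bfz_{-m}$ contains fewer copies of the symbol $y_m$ than $\bfy$ does, so $\sP(\bfy|\bfz_{-m})=0$. Thus~\eqref{eq:local} is strict for this $\bfz$. Finally, $\Hin_{\Del{k}}(\bfy)+\sL_k(\bfy)$ is affine in $k$.
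\end{proof}

\section{Decay of the Leakage}\label{sec:decay}

We first prove a norm inequality for one deletion. Its exponents telescope, which gives the sharp inequality for any number of deletions. Transmission is uniform and binary in the first three subsections, except in the first part of Example~\ref{ex:limits}.

\subsection{The Single-Deletion Channel}

\begin{lemma}\label{lm:step}
Let $n\ge2$, $r>1$ and $s=r-(r-1)/n$. For every $h:\{0,1\}^n\to[0,\infty)$,
\[
\frac1n\sum_{i=1}^n\E\big[(\E_ih)^r\big]\le\|h\|_s^r .
\]
\end{lemma}

\begin{proof}
\textbf{Case I: $r\ge2$.} We compare the left side with a quadratic form, as in the Stroock--Varopoulos method. The Appendix shows that for $a,b\ge0$,
\begin{equation}\label{eq:twoA}
\Big(\frac{a+b}2\Big)^r\le\frac1r\cdot\frac{a^r+b^r}2+\Big(1-\frac1r\Big)(ab)^{r/2}.
\end{equation}
Let $u=h^{r/2}$, and let $u^{(i)}$ be $u$ with its $i$-th argument flipped. Applying~\eqref{eq:twoA} on each edge of the cube in direction $i$ gives
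\[
\E\big[(\E_ih)^r\big]\le\frac1r\,\E u^2+\Big(1-\frac1r\Big)\E\big[u\,u^{(i)}\big].
\]
By Parseval's identity, $\frac1n\sum_i\E[u\,u^{(i)}]=\sum_A(1-2|A|/n)\,\hat u(A)^2$. Put $\delta=1-\frac{2(r-1)}{rn}$, which lies in $(0,1)$. Bernoulli's inequality and~\eqref{eq:bonami} give
\[
\frac1n\sum_i\E\big[(\E_ih)^r\big]
\le\sum_A\big(1-(1-\delta)|A|\big)\hat u(A)^2
\le\sum_A\delta^{|A|}\hat u(A)^2
\le\|u\|_{1+\delta}^2 .
\]
The last term is $\|h\|_s^r$, because $r(1+\delta)/2=s$.

\textbf{Case II: $1<r\le2$.} Put $\varepsilon=1/n$, so that $s-1=(1-\varepsilon)(r-1)$. The Appendix shows that every $F:\{0,1\}\to[0,\infty)$ satisfies
\begin{equation}\label{eq:twoB}
\varepsilon(\E F)^r+(1-\varepsilon)\E F^r\le\|F\|_s^r .
\end{equation}
Let the random set $S$ contain each coordinate independently with probability $\varepsilon$. We claim that
\begin{equation}\label{eq:erase}
\E\big[(\E_Sh)^r\big]\le\|h\|_s^r ,
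\end{equation}
where the outer mean is over both $S$ and the word. This is a known hypercontractive inequality for erasures~\cite{NW16}, and we recall the standard induction on the dimension, with $\varepsilon,r,s$ fixed. Let $\xi$ be the last bit. Let $\zeta$ consist of the other bits and the part $S'$ of $S$ among them, and put $F(\zeta,\xi)=\E_{S'}h$. By~\eqref{eq:twoB}, Minkowski's inequality with $r/s\ge1$, and the induction hypothesis, in this order,
\[
\E\big[(\E_Sh)^r\big]
\le\E_\zeta\big[(\E_\xi F^s)^{r/s}\big]
\le\Big(\E_\xi\big[(\E_\zeta F^r)^{s/r}\big]\Big)^{r/s}
\le\|h\|_s^r .
\]

It remains to pass from one erasure on average to exactly one. For a fixed set $S$, apply~\eqref{eq:LO} to the coordinates in $S$ and average over the others:
\[
\E h^r-\E\big[(\E_Sh)^r\big]\le\sum_{i\in S}\Big(\E h^r-\E\big[(\E_ih)^r\big]\Big).
\]
Now average over $S$. Each $i$ belongs to $S$ with probability $1/n$, so the terms $\E h^r$ cancel. Hence $\frac1n\sum_i\E[(\E_ih)^r]$ is at most the left side of~\eqref{eq:erase}.
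\end{proof}

\subsection{The $k$-Deletion Channel: Hypercontractivity}

\begin{theorem}\label{th:hyper}
Let $1\le m\le n$ and $1<\alpha,\beta<\infty$. Let $X$ be uniform on $\{0,1\}^n$, and let $Y$ be its output over $\Del{(n-m)}$. The inequality
\begin{equation}\label{eq:hyper}
\E[f(X)g(Y)]\le\|f\|_\alpha\|g\|_\beta
\end{equation}
holds for all real $f$ and $g$ if and only if $(\alpha-1)(\beta-1)\ge m/n$.
\end{theorem}

\begin{proof}
Suppose that $(\alpha-1)(\beta-1)\ge m/n$. We may take $f,g\ge0$. For $m\le j\le n$ define
\[
f_j(\bfz)=\E[f(X)\mid X_{(j)}=\bfz],\qquad s_j=1+\frac{m}{j(\beta-1)} .
\]
Let $j>m$. The word $X_{(j)}$ is uniform, so given $X_{(j-1)}$ the position and value of the symbol just deleted are uniform. By the Markov property, $f_{j-1}=\frac1j\sum_i\E_if_j$, where $\E_if_j$ is read as a function of its $j-1$ remaining arguments. Since $s_j-1=(1-1/j)(s_{j-1}-1)$, convexity and Lemma~\ref{lm:step} give
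\[
\|f_{j-1}\|_{s_{j-1}}\le\|f_j\|_{s_j}.
\]
The exponent $s_m$ is conjugate to $\beta$, and $s_n\le\alpha$. Therefore
\[
\E[f(X)g(Y)]=\E[f_mg]\le\|f_m\|_{s_m}\|g\|_\beta\le\|f\|_{s_n}\|g\|_\beta\le\|f\|_\alpha\|g\|_\beta .
\]

For the converse, put $T(\bfz)=j^{-1/2}\sum_i(-1)^{z_i}$ for a word $\bfz$ of length $j$. It has mean $0$ and variance $1$, and
\begin{equation}\label{eq:linear}
\E[T(Y)\mid X]=\sqrt{m/n}\;T(X).
\end{equation}
Take $f=1+\epsilon T/\sqrt{\alpha-1}$ and $g=1+\epsilon T/\sqrt{\beta-1}$. The left side of~\eqref{eq:hyper} is $1+\epsilon^2\sqrt{m/(n(\alpha-1)(\beta-1))}$ and the right side is $1+\epsilon^2+O(\epsilon^3)$. Letting $\epsilon\to0$ gives the condition.
\end{proof}

For instance, take $\alpha=\beta=1+\sqrt{m/n}$ and indicator functions. If $A\subseteq\{0,1\}^n$ and $B\subseteq\{0,1\}^m$ each contain at most a fraction $\mu$ of the words, then
\[
\Pr(X\in A,\ Y\in B)\le\mu^{2/(1+\sqrt{m/n})}.
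\]

\subsection{The $k$-Deletion Channel: Input Entropy}

We pass from norms to entropies by letting the exponents tend to $1$, as in Ahlswede and G\'acs~\cite{AG76}.

\begin{corollary}\label{cor:sdpi}
Let $V$ have any distribution on $\{0,1\}^m$, $m\ge1$, and let $Z\in\{0,1\}^n$ be its output over $\Ins{(n-m)}$. Then
\[
n-H(Z)\le\frac mn\,\big(m-H(V)\big).
\]
The factor $m/n$ is the best possible for all $m$ and $n$.
\end{corollary}

\begin{proof}
Let $g$ be the density of $V$ with respect to the uniform law. The density of $Z$ is $\tilde g(\bfx)=\sum_\bfy\sP(\bfy|\bfx)g(\bfy)=\E[g(Y)\mid X=\bfx]$. For $t>0$, apply Theorem~\ref{th:hyper} with $\alpha=1+1/(tn)$ and $\beta=1+tm$. By duality,
\[
\|\tilde g\|_{1+tn}\le\|g\|_{1+tm}.
\]
Every density $g$ satisfies $\log\|g\|_{1+\epsilon}=\epsilon\,\E\phi(g)+O(\epsilon^2)$. Letting $t\to0$ gives $n\,\E\phi(\tilde g)\le m\,\E\phi(g)$, which is the claim. For $g=1+\epsilon T$, equation~\eqref{eq:linear} gives $\tilde g=1+\epsilon\sqrt{m/n}\,T$. Then $\E\phi(\tilde g)/\E\phi(g)\to m/n$ as $\epsilon\to0$.
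\end{proof}

For $\bfy\in\{0,1\}^m$ define
\[
\kappa(\bfy)\triangleq\frac{\log e}2\int_0^1Q_\bfy(t)^2\,dt,
\qquad
Q_\bfy(t)\triangleq m\sum_{j=1}^m(-1)^{y_j}\binom{m-1}{j-1}t^{j-1}(1-t)^{m-j}.
\]
For fixed $m$ this is an affine function of the autocorrelation coefficient used in~\cite{AMRR18} for $k\to\infty$. It is positive, because the Bernstein polynomials are linearly independent. The next result is an entropic analogue of Hoeffding's theorem~\cite{H48} that $n$ times the variance of a $U$-statistic is nonincreasing in the sample size $n$.

\begin{corollary}\label{cor:word}
Let $\bfy\in\{0,1\}^m$, $m\ge1$, have run lengths $r_1,\ldots,r_R$. Under uniform transmission, $(m+k)\sL_k(\bfy)$ is nonincreasing in $k\ge0$. Moreover, for every $k\ge1$ and $n=m+k$,
\[
\frac{\kappa(\bfy)}n\le n-\Hin_{\Del{k}}(\bfy)\le\frac{(m+1)\big(m-\log(m+1)\big)+\frac12\sum_i\phi(r_i+1)}n .
\]
\end{corollary}

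\begin{proof}
The posterior for $\Del{k}$ is the law of the output of $\Ins{k}$ on $\bfy$. Increasing $k$ by one applies $\Ins{1}$ to it. Hence Corollary~\ref{cor:sdpi} gives the monotonicity. The upper bound is then the value at $k=1$, computed from~\eqref{eq:one}.

By monotonicity, the lower bound follows once $\liminf_{k\to\infty}n\sL_k(\bfy)\ge\kappa(\bfy)$. The posterior mean of $(-1)^{X_i}$ is
\[
\mu_i=\sum_{j=1}^m(-1)^{y_j}\binom{i-1}{j-1}\binom{n-i}{m-j}\Big/\binom nm=\frac{Q_\bfy(i/n)}n+O(n^{-2}),
\]
uniformly in $i$ for fixed $m$. Subadditivity of entropy and Pinsker's inequality give $\sL_k(\bfy)\ge\frac{\log e}2\sum_i\mu_i^2$. Finally, $n\sum_i\mu_i^2\to\int_0^1Q_\bfy^2$.
\end{proof}

Since $\kappa(\bfy)>0$, the factor $m+k$ cannot be replaced by a higher power of $m+k$ for any word.

\begin{example}\label{ex:limits}
Both the binary alphabet and the loss of the positions are needed.
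\begin{enumerate}
\item Let $q\ge3$ with uniform transmission, let $\bfy=0^m$, and let $m,n\to\infty$ with $m/n\to p\in(0,1)$. The posterior is uniform on each type class. Its type concentrates at the mixture $\nu_p$ of the point mass at $0$, with weight $p$, and the uniform law. Hence
\[
\frac{n\sL_k(\bfy)}{m^2}\longrightarrow\frac{\log q-H(\nu_p)}{p^2}=\Big(\frac{q-1}2-\frac{(q-1)(q-2)}6\,p+O(p^2)\Big)\log e .
\]
For small $p$ this limit increases when $p$ is halved. So $(m+k)\sL_k(0^m)$ is not nonincreasing in $k$ when $m$ is large.
\item Let $q=2$, $m=1$, $n\ge3$, and let $g$ also see the surviving position. Take $f$ to be the indicator of $x_1=0$, and $g$ the indicator that position $1$ survived with value $0$. With $\alpha=1+1/(tn)$ and $\beta=1+t$, inequality~\eqref{eq:hyper} would read $\frac{n}{1+tn}\le\frac{\log(2n)}{1+t}$. This is false for small $t$.
\end{enumerate}
\end{example}

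\subsection{Independent Deletions: General Sources}

For other sources the exponents can still be determined when each symbol survives independently with probability $p$. We use infinite words, so that the output has no length to reveal.

\begin{theorem}\label{th:letter}
Let $0<p<1$, $1<\alpha,\beta<\infty$ and $r=\beta/(\beta-1)$. Let $X$ be an infinite i.i.d.\ sequence of law $\pi$ on $\Sigma_q$, and let $Y$ be the sequence of its surviving symbols. Then~\eqref{eq:hyper} holds for all $f,g$ that depend on finitely many symbols if and only if
\begin{equation}\label{eq:letter}
p\|F\|_r+(1-p)\|F\|_1\le\|F\|_\alpha\qquad\text{for all }F:\Sigma_q\to[0,\infty).
\end{equation}
\end{theorem}

\begin{proof}
Assume~\eqref{eq:letter} and take $f,g\ge0$. We use induction on the length of the prefix on which $f$ depends. For constant $f$ the claim is $\|g\|_1\le\|g\|_\beta$, since $Y$ is i.i.d.\ with law $\pi$. Otherwise, for $\sigma\in\Sigma_q$ put $f_\sigma(\bfx)=f(\sigma\bfx)$ and $F(\sigma)=\|f_\sigma\|_\alpha$. Likewise put $g_\sigma(\bfy)=g(\sigma\bfy)$ and $G(\sigma)=\|g_\sigma\|_\beta$. Then $\|F\|_\alpha=\|f\|_\alpha$ and $\|G\|_\beta=\|g\|_\beta$. Condition on the first symbol and on whether it survives. The induction hypothesis and H\"older's inequality give
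\begin{align*}
\E[f(X)g(Y)]
&=\sum_\sigma\pi(\sigma)\Big(p\,\E[f_\sigma(X)g_\sigma(Y)]+(1-p)\,\E[f_\sigma(X)g(Y)]\Big)\\
&\le p\,\E[FG]+(1-p)\|F\|_1\|g\|_\beta
\le\big(p\|F\|_r+(1-p)\|F\|_1\big)\|g\|_\beta .
\end{align*}
By~\eqref{eq:letter}, this is at most $\|f\|_\alpha\|g\|_\beta$.

Conversely, let $F\ge0$ with $\|F\|_\alpha=1$. Choose $G\ge0$ with $\|G\|_\beta=1$ and $\E[FG]=\|F\|_r$. Apply~\eqref{eq:hyper} to $f=\prod_{i\le n}F(x_i)$ and $g=\prod_{j\le m}G(y_j)$. Keeping only the event that exactly $m$ of the first $n$ symbols survive gives
\[
\binom nm\big(p\|F\|_r\big)^m\big((1-p)\|F\|_1\big)^{n-m}\le1 .
\]
Summing over $m$ yields $(p\|F\|_r+(1-p)\|F\|_1)^n\le n+1$ for all $n$, which implies~\eqref{eq:letter}.
\end{proof}

\section{The Output Entropy}\label{sec:out}

Fix $\bfx\in\Sigma_q^n$ and write $H_k=\Hout_{\Del{k}}(\bfx)$ for $0\le k\le n$. Chase~\cite{C76} proved that the number of distinct outputs is log-concave in $k$, which suggests that $H_k$ is concave. We do not prove this in general. The obstacle is that the order of two adjacent deleted symbols is lost. The next theorem bounds the cost of this loss.

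\begin{theorem}\label{th:out}
For every $\bfx\in\Sigma_q^n$ and $1\le k\le n-1$,
\[
H_{k-1}+H_{k+1}\le2H_k+\frac{2-\log e}{n-k+1}.
\]
If $H_{k+1}-H_k\ge2$, then the sequence $H_0,\ldots,H_{k+1}$ is strictly concave.
\end{theorem}

\begin{proof}
Put $m=n-k$ and $\Delta=2H_k-H_{k-1}-H_{k+1}$. We show that some $t\ge2^{H_{k+1}-H_k}$ satisfies
\begin{equation}\label{eq:delta}
(m+1)\Delta\ge(t-1)\log e-2\log t .
\end{equation}
The right side has minimum $\log e-2$, at $t=2$, which gives the first claim. It is positive for $t\ge4$. So $H_{k+1}-H_k\ge2$ implies $H_k-H_{k-1}>H_{k+1}-H_k\ge2$, and downward induction gives the second claim.

Let $Z\in\Sigma_q^{m+1}$ be the output of $\Del{(k-1)}$. Let $(I,J)$ be an independent uniform ordered pair of distinct positions, and put $W=Z_{-IJ}$. Let $I'\in[m]$ be the position of $Z_I$ within $Z_{-J}$, and $J'\in[m]$ the position of $Z_J$ within $Z_{-I}$. Put $A=(I',Z_I)$ and $B=(J',Z_J)$.

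The pair $(W,A)$ is equivalent to $(Z_{-J},I')$, and $I'$ is uniform and independent of $(Z,J)$. By symmetry,
\[
H(W,A)=H(W,B)=H_k+\log m .
\]
The triple $(W,A,B)$ determines $(Z,I,J)$ unless $I'=J'$, in which case one more bit suffices. The event $I'=J'$ is the event $|I-J|=1$, which has probability $\gamma=2/(m+1)$. Hence
\[
H_{k-1}+\log\big(m(m+1)\big)\le H(W,A,B)+\gamma=2(H_k+\log m)-H_{k+1}-\mathrm{I}(A;B\mid W)+\gamma ,
\]
that is,
\begin{equation}\label{eq:delta2}
\Delta\ge\log\frac{m+1}m-\gamma+\mathrm{I}(A;B\mid W).
\end{equation}

Define $t=m\,\E\sum_j\Pr(I'=j\mid W)^2$. Jensen's inequality gives
\[
\log t\ge\log m-H(I'\mid W)\ge\log m-H(A\mid W)=H_{k+1}-H_k .
\]
If $m=1$, then $t=1$ and~\eqref{eq:delta2} gives~\eqref{eq:delta}. Let $m\ge2$. The variables $I'$ and $J'$ have the same law given $W$. If $A$ and $B$ were drawn independently given $W$, the event $I'=J'$ would therefore have probability $t/m$. Data processing for relative entropy gives $t<m$ and
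\[
\mathrm{I}(A;B\mid W)\ge\gamma\log\frac{\gamma}{t/m}+(1-\gamma)\log\frac{1-\gamma}{1-t/m}.
\]
Substituting into~\eqref{eq:delta2} yields
\[
(m+1)\Delta\ge(m-1)\log\frac{m-1}{m-t}-2\log t .
\]
Now~\eqref{eq:delta} follows from $\ln u\ge1-1/u$.
\end{proof}

The value $H_1$, which is explicit by~\eqref{eq:one}, guarantees a range of exact concavity. We have not optimized the constant.

\begin{corollary}\label{cor:range}
If $1\le k\le2^{H_1-18}$, then $H_0,\ldots,H_{k+1}$ is strictly concave. In particular, this holds for $1\le k\le2^{-18}n/L$ when every run of $\bfx$ has length at most $L$.
\end{corollary}

\begin{proof}
Since $H_1\le\log n$, we have $8k\le n$. Cut $\bfx$ into $8k$ nonempty blocks of lengths $\ell_b\le\lceil n/(8k)\rceil$, so that $\ell_b-1\le(n-1)/(8k)$. Let $h_b$ be the output entropy of block $b$ over $\Del{1}$, and put $G=\sum_b\ell_bh_b/n$. By~\eqref{eq:one}, $H_1$ is the entropy of the run that contains a uniform position, and $G$ is the entropy of that run given the block. Thus $G\ge H_1-\log(8k)\ge15$.

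With $k$ deletions, the vector of deletion counts per block takes at most $2^{9k}$ values. Given this vector, list the deletions of each block in random order. The output is determined by the runs they hit, and each such run in block $b$ has entropy $h_b$. Hence $H_k\le9k+kG$.

With $4k$ deletions, a union bound shows that block $b$ loses exactly one symbol with probability at least
\[
\frac{4k\ell_b}n\Big(1-\frac{(4k-1)(\ell_b-1)}{n-1}\Big)\ge\frac{2k\ell_b}n .
\]
Given the counts, the outputs of the blocks are independent and can be read from the full output. Hence $H_{4k}\ge2kG$.

It follows that $H_{4k}-H_k\ge k(G-9)\ge6k$. So $H_{j+1}-H_j\ge2$ for some $k\le j<4k$, and Theorem~\ref{th:out} applies to $j$. For the last claim, \eqref{eq:one} gives $H_1\ge\log(n/L)$.
\end{proof}

\section{Average Entropies and Information Rates}\label{sec:avg}

Consider the deletion channel in which each symbol survives independently with probability $p=1-d$. Fix $\pi$. For $\theta\in(0,\infty]$, the \emph{$\theta$-source} is the stationary Markov chain that repeats its previous symbol with probability $\lambda=1/(1+\theta)$ and otherwise draws a fresh symbol from $\pi$. The value $\theta=\infty$ gives the i.i.d.\ source. For uniform binary $\pi$, these are the symmetric Markov chains with flip probability in $(0,1/2]$.

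The gaps between survivors are i.i.d.\ geometric, and $\sum_{j\ge1}p(1-p)^{j-1}\lambda^j=1/(1+\theta/p)$. So the survivors of an infinite $\theta$-source form a $(\theta/p)$-source. The output $Y$ produced by the first $N$ symbols $X_1^N$ is a prefix of this source, whose length is within $O(\sqrt N)$ of $pN$ in mean. Thus $H(Y)/N\to p\bar H(\theta/p)$, where $\bar H(\theta)$ is the entropy rate of the $\theta$-source.

Let $\mathsf h_p(\bfx)$ be the output entropy of a word $\bfx$ over this channel. For a concatenation,
\begin{equation}\label{eq:concat}
\mathsf h_p(\bfx\bfx')\le\mathsf h_p(\bfx)+\mathsf h_p(\bfx'),
\qquad
|\mathsf h_p(\bfx\bfx')-\mathsf h_p(\bfx)|\le|\bfx'| .
\end{equation}
The second bound holds because the two outputs determine each other given the deletion pattern on $\bfx'$. By the first bound, $\eta(\theta,p)\triangleq\lim_N\frac1N\E\,\mathsf h_p(X_1^N)$ exists. The information rate of the $\theta$-source is therefore
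\begin{equation}\label{eq:rate}
\cI(\theta,p)\triangleq\lim_{N\to\infty}\frac{\mathrm{I}(X_1^N;Y)}N=p\bar H(\theta/p)-\eta(\theta,p).
\end{equation}

\begin{theorem}\label{th:rate}
For every $\pi$ and every $\tau\in(0,\infty]$, the function $p\mapsto\cI(p\tau,p)$ is convex on $(0,1]$. In particular, the i.i.d.\ rate $\cI(\infty,p)$ and the optimized rate $\sup_\theta\cI(\theta,p)$ are convex in $p$. For uniform binary $\pi$, the ratio $\cI(\infty,p)/p^2$ is nondecreasing in $p$.
\end{theorem}

\begin{proof}
By~\eqref{eq:rate}, the first claim says that $\psi(p)\triangleq\eta(p\tau,p)$ is concave. Fix $b\in(0,1)$, and let $X$ consist of $N$ symbols of the $(b\tau)$-source. For $m\le n\le N$ define the average output entropy
\[
G(n,m)\triangleq H\big(X_{(m)}\mid X_{(n)}\big)=-\E\sum_{\bfy\in\Sigma_q^m}\phi\big(\sP(\bfy|X_{(n)})\big).
\]
Sum~\eqref{eq:local} over $\bfy$ and average over $\bfz=X_{(n+1)}$. This shows that $G(n,m)$ is concave in $n$ for fixed $m$.

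Independently of the words, let $M\sim\mathrm{Bin}(N,b)$. For $a\in[b,1]$, let $N_a-M$ have law $\mathrm{Bin}\big(N-M,\frac{a-b}{1-b}\big)$ given $M$. Put $\Gamma_N(a)=\E\,G(N_a,M)$. Given $M$, this mean is the Bernstein polynomial of a concave sequence, evaluated at an affine function of $a$. Hence $\Gamma_N$ is concave on $[b,1]$.

We have $N_a\sim\mathrm{Bin}(N,a)$, and $M$ has law $\mathrm{Bin}(N_a,b/a)$ given $N_a$. Therefore
\[
\E\,\mathsf h_{b/a}\big(X_{(N_a)}\big)=\Gamma_N(a)+H(M\mid N_a)=\Gamma_N(a)+O(\log N).
\]
The word $X_{(N_a)}$ is distributed as the output of $X$ with survival probability $a$. It is thus a prefix of a $(b\tau/a)$-source. By~\eqref{eq:concat}, replacing its length by $\lfloor aN\rfloor$ changes the left side by $O(\sqrt N)$. Hence
\[
\Gamma_N(a)/N\longrightarrow\Gamma(a)\triangleq a\,\psi(b/a),
\]
and $\Gamma$ is concave on $[b,1]$. The perspective of a concave function is concave, so $\psi(p)=\frac pb\,\Gamma(b/p)$ is concave on $[b,1]$. As $b$ is arbitrary, the first claim follows. The i.i.d.\ rate is the case $\tau=\infty$. The optimized rate equals $\sup_\tau\cI(p\tau,p)$, a supremum of convex functions.

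Finally, let $X$ be uniform and binary, and put
\[
K(n,m)=m-G(n,m)=\mathrm{I}(X_{(n)};X_{(m)}).
\]
This is the average of $\sL_{n-m}(\bfy)$ over $\bfy$. By Corollary~\ref{cor:word}, $nK(n,m)$ is nonincreasing in $n$. So $\E[N_aK(N_a,M)]$ is nonincreasing in $a$. Since $0\le K\le N$ and $\E|N_a-aN|=O(\sqrt N)$,
\[
N^{-2}\,\E[N_aK(N_a,M)]\longrightarrow a\big(b-a\psi(b/a)\big)=a^2\,\cI(\infty,b/a).
\]
Substituting $p=b/a$ shows that $\cI(\infty,p)/p^2$ is nondecreasing on $[b,1]$ for every $b$.
\end{proof}

\section*{Appendix}

\emph{Proof of~\eqref{eq:twoA}.} Let $r\ge2$. By homogeneity, symmetry and continuity, we may take $a=e^t$ and $b=e^{-t}$ with $t\ge0$. The claim becomes
\[
\cosh^rt\le\frac1r\cosh(rt)+1-\frac1r .
\]
Both sides agree at $t=0$, so it suffices to show that $r\cosh^{r-1}t\,\sinh t\le\sinh(rt)$. Divide by $\cosh^rt$ and put $v=\tanh t$. The inequality becomes
\[
rv\le\frac{(1+v)^r-(1-v)^r}2 .
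\]
Both sides vanish at $v=0$. The derivative of the right side is $\frac r2\big((1+v)^{r-1}+(1-v)^{r-1}\big)$, which is at least $r$ by convexity. \hfill$\square$

\smallskip
\emph{Proof of~\eqref{eq:twoB}.} We have $1<s\le r\le2$ and $s-1=(1-\varepsilon)(r-1)$. We use the power series argument familiar from the proof of~\eqref{eq:bonami}. By homogeneity and continuity, we may assume that $F$ takes the values $1\pm t$ with $|t|<1$. The left side of~\eqref{eq:twoB} is $1+(1-\varepsilon)\sum_{j\ge1}\binom r{2j}t^{2j}$. By Bernoulli's inequality, the right side is at least $1+\frac rs\sum_{j\ge1}\binom s{2j}t^{2j}$. The coefficients satisfy
\[
(1-\varepsilon)\binom r{2j}=\frac{r(s-1)}{(2j)!}\prod_{l=2}^{2j-1}(l-r)\le\frac{r(s-1)}{(2j)!}\prod_{l=2}^{2j-1}(l-s)=\frac rs\binom s{2j},
\]
which completes the proof. \hfill$\square$

\end{document}
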